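# The Worst-Case Cost of the Index Linking EB and SURE in Regularized Linear System Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Empirical Bayes (EB) and Stein's unbiased risk estimator (SURE) are the end points α = 1 and α = 2 of a family of hyper-parameter estimators, and simulations suggest that an interior member can improve on both. We determine the worst-case cost of leaving α = 2. The noise is Gaussian with known variance, the kernel is SS, DC or TC with all hyper-parameters tuned, and the mean squared error (MSE) is that of the fitted output. For every full-rank regression matrix with p ≥ 16 columns and every α ∈ (1, 2], the largest MSE over all systems is 1/(α − 1) times that of least squares, up to a relative error O(√(log p / p)). For EB it is infinite. We then consider impulse responses under a fixed exponential envelope, with n data, a sufficiently large model order of size $n^{o(1)}$, and Gram eigenvalues of size $n^{1+o(1)}$. There the worst-case MSE is asymptotically 1/(α − 1) times the minimax risk for fixed α > 1, and (log n)/2 times that risk for EB. The lower bounds persist when the index is selected from [1, α] by the data or by an oracle.**

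*Index Terms*— **Kernel-based regularization, hyper-parameter estimation, empirical Bayes, Stein's unbiased risk estimator, lower bound, minimax risk.**

## I. Introduction

Kernel-based regularization [1], [2] estimates an impulse response by penalized least squares, with a penalty that encodes stability and smoothness. Its accuracy depends on a few hyper-parameters, which are usually tuned by empirical Bayes (EB) or by Stein's unbiased risk estimator (SURE). EB tends to be the more reliable of the two in practice [3], although in general only SURE converges to the hyper-parameters that are optimal for the mean squared error (MSE) [4].

Zhang, Chen and Mu [5] joined the two by an index $\alpha\in[1,2]$, and developed the resulting family further in [6]. The theory in [5] gives the limit of each member for a fixed system and a fixed model order. In the simulations of [5], the best average fit is always reached at an interior index, between 1.1 and 1.9. Results on the MSE itself, such as the second-order expansions in [7], also concern a fixed system. They do not say how much an interior index can lose.

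The closest earlier results come from nonparametric statistics. Wahba [8] showed that likelihood tuning of splines can have a suboptimal rate, and Efron [9] studied a family of criteria containing both $C_p$ and generalized maximum likelihood. Szabó, van der Vaart and van Zanten [10] misled EB with coefficient sequences that have long gaps, an idea that our examples also use. Shibata [11] showed that order selection generally loses efficiency when the penalty per parameter differs from 2. Oracle inequalities for ordered smoothers [12], [13] cover the tuning of one scale parameter by SURE and related methods. To our knowledge, no worst-case MSE has been determined for an interior index.

In this paper we determine it, with its exact leading constant, for the three kernels listed in [5] and Gaussian noise of known variance. We first prove that index $\alpha$ has about $1/(\alpha-1)$ times the worst-case MSE of least squares. This holds at every sample size and for every full-rank regression matrix, with a relative error that vanishes as the model order grows. We then restrict the system to an exponential envelope and the input to be reasonably conditioned. In that setting we find the asymptotic ratio to the minimax risk, uniformly over $\alpha\in[1,2]$. No rule that keeps the index below a constant smaller than 2 is asymptotically minimax there.

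Section II sets up the problem. Section III states the results, Section IV evaluates the finite sample lower bound, and Section V concludes. All proofs are in the Appendix.

## II. Regularized Impulse Response Estimation

### A. Regularized Least Squares

We use the finite impulse response (FIR) model of [5],

$$Y=\Phi\theta_0+V,\qquad \theta_0=[g_1,\dots,g_p]^T, \tag{1}$$

where $Y\in\mathbb R^n$ collects the outputs and $\Phi\in\mathbb R^{n\times p}$ the lagged inputs.

*Assumption 1:*
1) The matrix $\Phi$ is deterministic and has rank $p\ge16$.
2) The noise is $V\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma^2>0$ known.

For a kernel matrix $K=K(\eta)$, the regularized estimate is

$$\widehat\theta(\eta)=K\Phi^TQ^{-1}Y,\qquad Q=\Phi K\Phi^T+\sigma^2I_n .$$

The least squares (LS) estimate is denoted by $\widehat\theta^{\rm ls}$.

### B. Kernel Design

The stable spline (SS), diagonal correlated (DC) and tuned-correlated (TC) kernels are

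$$\begin{aligned}
\text{SS}:\quad&K_{ij}=c\big(\lambda^{i+j+\max(i,j)}/2-\lambda^{3\max(i,j)}/6\big),\\
\text{DC}:\quad&K_{ij}=c\lambda^{(i+j)/2}\rho^{|i-j|},\\
\text{TC}:\quad&K_{ij}=c\lambda^{\max(i,j)}.
\end{aligned}$$

*Assumption 2:* The kernel is SS, DC or TC. As in [5], $\eta$ ranges over the whole set $\Omega$ given by $c\ge0$, $0\le\lambda\le1$ and, for DC, $|\rho|\le1$.

### C. Hyper-parameter Estimation

The criterion introduced in [5] is

$$\mathscr C_\alpha(\eta)=\sigma^{2\alpha}Y^TQ^{-\alpha}Y+\frac{\alpha\sigma^2}{\alpha-1}\mathrm{Tr}\big(I_n-(\sigma^2Q^{-1})^{\alpha-1}\big). \tag{2}$$

It is SURE for $\alpha=2$. For $\alpha=1$ it is defined by its limit, which is equivalent to EB.

The infimum over $\Omega$ need not be attained. We therefore let $\widehat\eta_\alpha$ be any measurable estimator with two properties:

- $\mathscr C_\alpha(\widehat\eta_\alpha)\le\inf_\Omega\mathscr C_\alpha+\sigma^2$.
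- Its scale $\widehat c$ minimizes (2) when the other hyper-parameters are held fixed.

Such estimators exist, and every exact minimizer qualifies.

An *index rule* $\widehat\alpha$ is a measurable function of $Y$ with values in $[1,2]$. It may also depend on $\theta_0$, so constants, cross-validation and oracles are all included. We use the MSE criterion of [5], now including the effect of tuning:

$$\mathrm{MSE}_{\widehat\alpha}(\theta_0)=E\|\Phi(\widehat\theta(\widehat\eta_{\widehat\alpha})-\theta_0)\|^2 . \tag{3}$$

The MSE of LS is $p\sigma^2$. Below, $C$ denotes an absolute constant that may change from line to line.

## III. Worst-Case Behavior of the Family

The key to the upper bounds is an inequality between criteria that holds at the optimal scale.

*Lemma 1:* Under Assumptions 1 and 2, for every $Y$ and every $\alpha\in[1,2]$,

$$\mathscr C_2(\widehat\eta_\alpha)\le\mathscr C_\alpha(\widehat\eta_\alpha).$$

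### A. Finite Sample Properties

For $0\le k\le p$, let $\Delta_k(\theta_0)$ be the minimum of $\sigma^{-2}\|\Phi(\theta-\theta_0)\|^2$ over all $\theta$ that vanish after the $k$th entry.

*Proposition 1:* Suppose that Assumptions 1 and 2 hold and that $\widehat\alpha\ge\beta$ for some $\beta\in(1,2]$. Then, for every $\theta_0$,

$$\sigma^{-2}\mathrm{MSE}_{\widehat\alpha}(\theta_0)\le\Psi+C\big(\sqrt{\Psi\log p}+\log p\big),\qquad
\Psi=\min_{0\le k\le p}\Big\{\Delta_k(\theta_0)+\frac{k}{\beta-1}\Big\}. \tag{4}$$

The next result shows that the coefficient $1/(\beta-1)$ cannot be reduced. Let $\chi^2_D(\nu)$ be a chi-squared variable with $D$ degrees of freedom and noncentrality $\nu$.

*Proposition 2:* Suppose that Assumptions 1 and 2 hold and that $\widehat\alpha\le\beta$ for some $\beta\in(1,2]$. Then, for every $\nu>0$,

$$\sup_{\theta_0\in\mathbb R^p}\mathrm{MSE}_{\widehat\alpha}(\theta_0)\ \ge\ \sigma^2\nu\,P\Big(\chi^2_{p-3}(\nu)<\frac{(p-7)\beta}{\beta-1}-1\Big). \tag{5}$$

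*Theorem 1:* Under Assumptions 1 and 2, for every $\alpha\in(1,2]$,

$$\sup_{\theta_0\in\mathbb R^p}\mathrm{MSE}_\alpha(\theta_0)=\frac{p\sigma^2}{\alpha-1}(1+\epsilon),\qquad|\epsilon|\le C\sqrt{\frac{\log p}{p}}. \tag{6}$$

The lower bound holds for every rule $\widehat\alpha\le\alpha$, and the upper bound for every rule $\widehat\alpha\ge\alpha$. For EB the supremum is infinite.

*Remark 1:* The bad systems have one large early coefficient and a weak late echo. When $\Phi^T\Phi=nI_p$, they have just two nonzero coefficients. A geometrically decaying kernel that covers both must leave almost all intermediate coefficients essentially unregularized. Criterion (2) charges $\sigma^2\alpha/(\alpha-1)$ for each of these, and recovers only $\sigma^2$ on average by fitting noise. It therefore discards echoes with output energy up to about $p\sigma^2/(\alpha-1)$.

*Remark 2:* The possible gain over SURE is of smaller order. The usual oracle argument (Appendix D) shows that every index rule satisfies

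$$\mathrm{MSE}_{\widehat\alpha}(\theta_0)\ge\mathrm{MSE}_2(\theta_0)-C\sigma^2\sqrt{p\log p}\quad\text{for all }\theta_0. \tag{7}$$

### B. Asymptotic Properties: Exponentially Stable Systems

The examples behind Theorem 1 have a very large signal-to-noise ratio. We now show that the same factor occurs for the bounded, stable systems for which these kernels were designed. Fix $M>0$ and $0<\gamma<1$, and put

$$\Theta_n=\{\theta_0\in\mathbb R^p:|g_k|\le M\gamma^k,\ 1\le k\le p\},\qquad m_n=\frac{\log n}{\log\gamma^{-2}} .$$

Here $m_n$ is the lag at which $\gamma^k$ reaches $n^{-1/2}$.

*Assumption 3:* As $n\to\infty$ with $\sigma^2$ fixed, the order satisfies $m_n\le p=p_n\le n^{o(1)}$. The smallest and largest eigenvalues of $\Phi^T\Phi$ are both $n^{1+o(1)}$.

Define

$$\Gamma_n(\alpha)=\frac1{\alpha-1}\Big(1-\frac{1-n^{1-\alpha}}{(\alpha-1)\log n}\Big)\quad(\alpha>1),\qquad\Gamma_n(1)=\frac{\log n}{2}. \tag{8}$$

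This function is continuous and decreasing on $[1,2]$. It tends to $1/(\alpha-1)$ for each fixed $\alpha>1$.

*Theorem 2:* Suppose that Assumptions 1–3 hold, and let $\beta_n\in[1,2]$ be any sequence.

1) If $\widehat\alpha\ge\beta_n$, then $\sup_{\Theta_n}\mathrm{MSE}_{\widehat\alpha}\le(1+o(1))\,\sigma^2m_n\Gamma_n(\beta_n)$.
2) If $\widehat\alpha\le\beta_n$, then $\sup_{\Theta_n}\mathrm{MSE}_{\widehat\alpha}\ge(1-o(1))\,\sigma^2m_n\Gamma_n(\beta_n)$.
3) The minimax MSE over $\Theta_n$, among all estimators, is $(1+o(1))\,\sigma^2m_n$.

In particular, the worst-case MSE of index $\alpha$ is $(1+o(1))\Gamma_n(\alpha)$ times the minimax risk, uniformly in $\alpha\in[1,2]$.

*Remark 3:* A deterministic sequence $\alpha_n$ is thus asymptotically minimax if and only if $\alpha_n\to2$. The passage from EB to the interior indices takes place where $\alpha-1$ is of order $1/\log n$. Part 3 is classical in nature (see [14] for rates over such classes) and serves as the benchmark.

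The loss is not confined to systems that change with $n$.

*Corollary 1:* Suppose that Assumptions 1–3 hold, and fix $\alpha\in[1,2]$. Let $\mathcal G$ be the set of infinite sequences with $|g_k|\le M\gamma^k$, equipped with the $\ell^2$ metric. For each $n$, let $\theta_0$ in (1) consist of the first $p_n$ coefficients. Then every sequence in a dense $G_\delta$ subset of $\mathcal G$ satisfies

$$\limsup_{n\to\infty}\frac{\mathrm{MSE}_\alpha(\theta_0)}{\sigma^2m_n\Gamma_n(\alpha)}=1 .$$

## IV. Numerical Illustration

We evaluate (5) at $p=200$, the order used in [5]. No simulation is needed, because [15, Lemma 8.1] gives

$$P\big(\chi^2_D(\nu)\ge D+\nu+2\sqrt{(D+2\nu)x}+2x\big)\le e^{-x},\qquad x>0. \tag{9}$$

For each pair $(\nu,x)$ in Table I, the threshold in (9) with $D=197$ lies below the threshold in (5). The worst-case MSE is therefore at least $\nu(1-e^{-x})/200$ times that of LS.

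TABLE I. Lower bounds on the worst-case MSE relative to LS, for $p=200$.

| $\alpha$ | 1.1 | 1.2 | 1.3 | 1.4 | 1.5 |
|---|---|---|---|---|---|
| $\nu$ | 1650 | 780 | 500 | 365 | 275 |
| $x$ | 4.5 | 4 | 3.5 | 3 | 3 |
| Lower bound | 8.15 | 3.82 | 2.42 | 1.73 | 1.30 |
| $1/(\alpha-1)$ | 10 | 5 | 3.33 | 2.5 | 2 |

The index 1.1 has the best average fit for the band-limited input in [5]. For every full-rank regression matrix with $p=200$, there is a system on which its MSE exceeds eight times that of LS. This is consistent with [5], which reports averages over random systems.

## V. Conclusion

For the SS, DC and TC kernels under Gaussian noise, an interior index multiplies the worst-case output MSE by $1/(\alpha-1)$ to leading order. Over exponentially stable systems, under Assumption 3, the factor levels off at $(\log n)/2$ as the index approaches EB. Selecting the index adaptively can remove the loss only if values arbitrarily close to 2 are allowed.

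These results concern criterion (3) and the full set $\Omega$. They leave open the constants for restricted hyper-parameter sets, and for the coefficient error under ill-conditioned inputs.

## Appendix

### A. Reduction to a Sequence Model

Write $\Phi=\sigma OG$, where $O$ has orthonormal columns and $G$ is invertible and upper triangular. Let $\omega_-$ and $\omega_+$ be the smallest and largest eigenvalues of $G^TG$. Put

$$z=O^TY/\sigma=\mu+\xi,\qquad\mu=G\theta_0,\qquad\xi\sim\mathcal N(0,I_p),$$

$$S=GKG^T,\qquad B=(I+S)^{-1},\qquad H=I-B.$$

Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S$, and let $b_i=1/(1+s_i)$. Since $\sigma^2Q^{-1}=OBO^T+I_n-OO^T$, we have $\mathscr C_\alpha=\|Y-\Phi\widehat\theta^{\rm ls}\|^2+\sigma^2J_\alpha$, where

$$J_\alpha=z^TB^\alpha z+\sum_if_\alpha(b_i),\qquad f_\alpha(b)=\alpha\varphi_\alpha(\log b^{-1}),\qquad\varphi_\alpha(y)=\int_0^ye^{-(\alpha-1)x}dx .$$

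The function $\varphi_\alpha$ is increasing, concave and 1-Lipschitz in $y$, and decreasing in $\alpha$. Direct calculation and concavity give

$$f_\alpha(b)=\varphi_\alpha(\log b^{-1})+1-b^{\alpha-1},\qquad\Gamma_n(\alpha)=\int_0^1\varphi_\alpha(x\log n)\,dx\ge\tfrac12\varphi_\alpha(\log n). \tag{10}$$

For $\alpha>1$ we have $f_\alpha(0)=\alpha/(\alpha-1)$.

The loss in (3) equals $\sigma^2L$, with $L=\|G\widehat\theta-\mu\|^2=\|Hz-\mu\|^2$. We also use

$$\widehat\theta=KG^TBz=G^{-1}(z-Bz),\qquad\|Bz\|^2\le J_\alpha, \tag{11}$$

and, for positive definite $K$,

$$z^TB^\alpha z\le z^TBz=\min_\theta\{\|z-G\theta\|^2+\theta^TK^{-1}\theta\}. \tag{12}$$

### B. Proof of Lemma 1

Let $\zeta_i$ be the coordinates of $z$ in an eigenbasis of $B$. As $c\to\infty$, each nonconstant term $b_i^\alpha\zeta_i^2+f_\alpha(b_i)$ diverges if $\alpha=1$, and approaches its limit from below if $\alpha>1$. Hence the minimum over $c$ is attained, as Section II requires.

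Since $c\,\partial b_i/\partial c=-b_i(1-b_i)$, stationarity at $\widehat c>0$ gives

$$\sum_ib_i^\alpha(1-b_i)\zeta_i^2=\sum_ib_i^{\alpha-1}(1-b_i).$$

This identity is trivial if $\widehat c=0$. Bernoulli's inequality gives $b^\alpha-b^2\ge(2-\alpha)b^\alpha(1-b)$. Therefore, at $\widehat\eta_\alpha$,

$$J_\alpha\ge J_2+\sum_iF_\alpha(b_i),\qquad F_\alpha(b)=f_\alpha(b)-2(1-b)+(2-\alpha)b^{\alpha-1}(1-b). \tag{13}$$

Put $\tau=\alpha-1$. The weighted arithmetic–geometric mean inequality yields

$$F_\alpha'(b)=2-(1+\tau^2)b^{\tau-1}-(1-\tau^2)b^\tau\le2-2b^{-(1-\tau)^2/2}\le0 .$$

As $F_\alpha(1)=0$, we get $F_\alpha\ge0$ on $(0,1]$. ∎

### C. Two Auxiliary Lemmas

Put $R(\eta)=\|B\mu\|^2+\mathrm{Tr}\,H^2$ and $U(\eta)=J_2(\eta)-\|\xi\|^2$. For fixed $\eta$, both $L$ and $U$ have expectation $R$.

*Lemma 2:* For given $\Phi$ and $\theta_0$, there is a random variable $Z\ge0$ with $EZ\le C\log p$ such that, for all $\eta\in\Omega$ and $0<\varepsilon\le1$,

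$$\max\{|L-R|,|U-R|\}\le\sqrt{RZ}+Z\le\varepsilon R+2Z/\varepsilon . \tag{14}$$

*Proof:* Let $v=B\mu$ and $u=v/\|v\|$, with $u=0$ if $v=0$. Expanding the squares gives

$$L-R=(\xi^TH^2\xi-\mathrm{Tr}\,H^2)-2\xi^THv,\qquad U-L=2(\mathrm{Tr}\,H-\xi^TH\xi)+2\xi^Tv. \tag{15}$$

The entries of $K$ are polynomials of degree $O(p)$ in at most three variables, $(c,\sqrt\lambda,\rho)$. Record the signs (negative, zero or positive) of

$$H_{ij}-l/p^2,\qquad v_i,\qquad v_i^2-(l/p^2)^2\|v\|^2,$$

for all $i,j$ and all integers $|l|\le p^2$. After multiplication by $\det(I+S)^2>0$, these are $O(p^4)$ polynomials of degree $O(p^2)$.

Warren's theorem, in the form given in [16], states that $N_0\ge k$ polynomials of degree at most $D$ in $k$ variables realize at most $(8eDN_0/k)^k$ sign patterns. Thus $N\le p^C$ patterns occur on $\Omega$. Choose a representative of each. Every $\eta$ then has a representative $\eta'$ with $\|H-H'\|_F\le1/p$ and $\|u-u'\|\le1/p$.

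By the Gaussian tail bound and [17, Lemma 1], the following hold for all representatives with probability at least $1-8Ne^{-x}$:

$$|\xi^Tu'|,\ |\xi^TH'u'|\le\sqrt{2x},\qquad|\xi^TH'^j\xi-\mathrm{Tr}\,H'^j|\le2\|H'\|_F\sqrt x+2x\quad(j=1,2).$$

Let $X$ be the smallest $x\ge0$ for which they all hold. Then $EX\le\log(8N)+1$. Put $Z_0=X+1+\|\xi\|^2/p$. Passing from $\eta'$ to $\eta$ gives

$$|\xi^Tu|,\ |\xi^THu|\le C\sqrt{Z_0},\qquad|\xi^TH^j\xi-\mathrm{Tr}\,H^j|\le C(\|H\|_F\sqrt{Z_0}+Z_0).$$

Substitute these bounds into (15), and let $Z$ be a large absolute multiple of $Z_0$. ∎

Let $\widetilde\eta$ be any data-dependent hyper-parameter, and put $\bar R=ER(\widetilde\eta)\le\|\mu\|^2+p$. By (14) and the Cauchy–Schwarz inequality, both $EU(\widetilde\eta)$ and $EL(\widetilde\eta)$ are within $\sqrt{\bar R\,EZ}+EZ$ of $\bar R$. Solving the resulting quadratic inequality shows that, for any $\Psi\ge0$,

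$$EU(\widetilde\eta)\le\Psi+1\ \Longrightarrow\ EL(\widetilde\eta)\le\Psi+C(\sqrt{\Psi\log p}+\log p). \tag{16}$$

The next lemma quantifies the known semiseparable structure of the kernels [18]. Here $e_j$ is the $j$th unit vector.

*Lemma 3:* Each of the three kernel families has the following properties.

1) For each $r_0<1$ there is a constant $C_0$, independent of $p$, such that for all $c>0$ and $0<r\le r_0$ the family contains a kernel $K_{c,r}$ with
$$c\,\mathrm{diag}(r^i)\preceq K_{c,r}\preceq C_0\,c\,\mathrm{diag}(r^i).$$

2) For each $K$ in the family there are $r\in[0,1]$, numbers $d_j=d_1r^{j-1}\ge0$, and real $a_1,a_2$ with $|a_1|,|a_2|\le\sqrt r$, such that the following holds. Let $w_j=e_{j+2}-(a_1+a_2)e_{j+1}+a_1a_2e_j$ and $W=[w_1,\dots,w_{p-2}]$. Then
$$\tfrac12\mathrm{diag}(d_j)\preceq W^TKW\preceq2\,\mathrm{diag}(d_j),\qquad(1-r)\|Kw_j\|_\infty\le5d_{j-1}\quad(j\ge2).$$

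*Proof:* TC is DC with $\rho=\sqrt\lambda$. It therefore suffices to prove 1) for TC and SS, and 2) for DC and SS.

For 1), write $K_{ij}=c\,r^{(i+j)/2}t_{i-j}$. For TC, $r=\lambda$ and $t_l=\lambda^{|l|/2}$. For SS, $r=\lambda^3$ and $t_l=\lambda^{|l|/2}/2-\lambda^{3|l|/2}/6$.

With $\sqrt\lambda=e^{-s}$, these sequences sample functions whose Fourier transforms are $2s/(s^2+x^2)$ and $s/(s^2+x^2)-s/(9s^2+x^2)$. Both are positive, so the Toeplitz symbols are positive by Poisson summation. The symbols are jointly continuous in the frequency and in $\lambda\in[0,1)$, and are positive constants at $\lambda=0$. Compactness and a rescaling of $c$ give 1).

For 2) with DC, take $r=\lambda$, $a_1=\rho\sqrt\lambda$, $a_2=0$ and $d_j=c\lambda^{j+2}(1-\rho^2)$. Then $(Kw_j)_i$ is zero for $i\le j+1$ and equals $d_ja_1^{i-j-2}$ otherwise. Thus $W^TKW=\mathrm{diag}(d_j)$ and $\|Kw_j\|_\infty\le d_j$.

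For 2) with SS, take $r=\lambda^3$, $a_1=\lambda^2$ and $a_2=\lambda^3$. If $\lambda\in\{0,1\}$, then $KW=0$ and we take $d_1=0$. Otherwise,

$$K_{ij}=c\int_0^\infty\psi_i\psi_j\,dx,\qquad\psi_i(x)=(\lambda^{2i}-\lambda^{3i}x)_+ .$$

The function $h_j=\sum_i(w_j)_i\psi_i$ is the hat function with knots $\lambda^{-j},\lambda^{-j-1},\lambda^{-j-2}$ and height $\lambda^{2j+4}(1-\lambda)$. Put

$$d_j=c\int h_j^2=c\lambda^{3j+6}(1-\lambda)^2(1-\lambda^2)/3 .$$

On each knot interval, the at most two overlapping hats have normalized inner product $1/2$. Hence $W^TKW$ lies between $1/2$ and $3/2$ times its diagonal.

On the support of $h_j$, we have $\psi_i=0$ for $i\le j$ and $\psi_i\le\lambda^{2j+2}$ for $i>j$. Therefore

$$\|Kw_j\|_\infty\le c\lambda^{2j+2}\int h_j=\frac{3\lambda\,d_{j-1}}{2(1-\lambda)} .$$

The claim follows from $1-r\le3(1-\lambda)$. ∎

We record the consequences used below. The kernel $K_{c,r}$ satisfies

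$$s_i\le C_0\,\omega_+cr^i,\qquad\theta^TK_{c,r}^{-1}\theta\le\sum_i\theta_i^2/(cr^i). \tag{17}$$

Take $c=r^{-k-1/2}$ and let $r\to0$. Since $G$ is upper triangular, both diagonal bounds in part 1) give $B\to\mathrm{diag}(0_k,I_{p-k})$, and hence so does $K_{c,r}$. For $\alpha>1$ and $0\le k\le p$, this gives

$$\inf_\Omega J_\alpha\le\sum_{i>k}z_i^2+\frac{\alpha k}{\alpha-1}. \tag{18}$$

For any kernel in the family, part 2) gives

$$s_i\ge\omega_-d_i/32\qquad(i\le p-2), \tag{19}$$

$$J_\alpha\ge\|z\|^{2-2\alpha}\Big(\frac{(w_j^T\widehat\theta^{\rm ls})^2}{6/\omega_-+2d_1}\Big)^\alpha\qquad(j\le p-2), \tag{20}$$

$$(1-r)|w_j^T\widehat\theta|\le5d_{j-1}\sqrt{p\,\omega_+J_\alpha}\qquad(2\le j\le p-2). \tag{21}$$

Inequality (19) follows from $\|W\|\le4$ and the min–max principle, and (21) follows from (11). For (20), Jensen's inequality gives $z^TB^\alpha z\ge\|z\|^{2-2\alpha}(z^TBz)^\alpha$. Then use $z^TBz\ge(v^Tz)^2/v^T(I+S)v$ with $v=G^{-T}w_j$, noting that $\|w_j\|^2\le6$ and $w_j^TKw_j\le2d_1$.

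From now on, $\widehat\eta$ stands for $\widehat\eta_{\widehat\alpha}$.

### D. Proofs of Proposition 1 and Remark 2

Lemma 1 and (18) give, for each $k$,

$$U(\widehat\eta)\le\sum_{i>k}z_i^2-\|\xi\|^2+\frac{\beta k}{\beta-1}+1 .$$

Triangularity of $G$ gives $\Delta_k(\theta_0)=\sum_{i>k}\mu_i^2$. The right side therefore has expectation $\Delta_k(\theta_0)+k/(\beta-1)+1$, and (16) proves (4).

For (7), let $R_*=\inf_\Omega R$. Letting $B\to0$ shows that $R_*\le p$. Since $EU(\widehat\eta_2)\le R_*+1$, (16) gives $EL(\widehat\eta_2)\le R_*+C\sqrt{p\log p}$. On the other hand, (14) with $\varepsilon=\sqrt{(\log p)/p}$ gives $EL(\widehat\eta)\ge R_*-C\sqrt{p\log p}$. ∎

### E. Proofs of Proposition 2 and Theorem 1

Take

$$\theta_0=te_3+\sqrt\nu\,G^{-1}e_p,$$

and let $t\to\infty$ through the integers. The variables $z_4,\dots,z_p$ do not depend on $t$, and $\sum_{i>3}z_i^2\sim\chi^2_{p-3}(\nu)$. Fix a noise realization for which

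$$\sum_{i>3}z_i^2+1<\frac{(p-7)\beta}{\beta-1}. \tag{22}$$

We show that $\widehat\theta_p\to0$. Write $\ell=\log t^2$, $\alpha=\widehat\alpha$ and $J=J_\alpha(\widehat\eta)$. The quantities $r$, $d_j$ and $w_j$ refer to $K(\widehat\eta)$. Constants may depend on everything except $t$ and $\alpha$.

*Step 1: the large coefficient forces $d_1$ to be large.* Compare with the kernel $K_{t^8,t^{-2}}$. By (12) with $\theta=te_3$, (17) and concavity,

$$J\le\alpha\{\varphi_\alpha(3\ell)+\varphi_\alpha(2\ell)+\varphi_\alpha(\ell)\}+O(1)\le6\alpha\varphi_\alpha(\ell)+O(1)=O(\ell). \tag{23}$$

Also $\|z\|\asymp t$ and $w_1^T\widehat\theta^{\rm ls}=t+O(1)$. Hence (20) gives $\log d_1\ge(1/\alpha-o(1))\ell$.

*Step 2: $d_{p-3}<1/\ell$ for all large $t$.* Otherwise, pass to a subsequence on which $d_{p-3}\ge1/\ell$ and $\alpha\to\alpha_\infty\in[1,\beta]$. Put $x_i=(p-3-i)/(p-4)$. Since $d_i=d_1^{x_i}d_{p-3}^{1-x_i}$, (19) gives

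$$\log s_i\ge(x_i/\alpha-o(1))\ell,\qquad1\le i\le p-4 .$$

If $\alpha_\infty>1$, then $\liminf J\ge(p-4)\alpha_\infty/(\alpha_\infty-1)$. Together with (18) for $k=3$, this implies

$$\frac{(p-7)\alpha_\infty}{\alpha_\infty-1}\le\sum_{i>3}z_i^2+1,$$

which contradicts (22).

If $\alpha_\infty=1$, then $\varphi_\alpha(\ell)\to\infty$. Concavity gives $J\ge(\sum_ix_i-o(1))\varphi_\alpha(\ell)$. Since $\sum_ix_i=(p-3)/2>6$, this contradicts (23).

*Step 3: the echo is discarded.* Steps 1 and 2 give $r^{p-4}=d_{p-3}/d_1\le t^{-1/2}$ for large $t$. Thus (21) yields $w_{p-2}^T\widehat\theta=O(\ell^{-1/2})$. By (11), $\|\widehat\theta-te_3\|=O(\sqrt\ell)$. Consequently,

$$\widehat\theta_p=w_{p-2}^T\widehat\theta+(a_1+a_2)\widehat\theta_{p-1}-a_1a_2\widehat\theta_{p-2}=O(\ell^{-1/2}+\sqrt{r\ell})\to0 .$$

It follows that $L\ge(G_{pp}\widehat\theta_p-\sqrt\nu)^2\to\nu$ on the event (22). Fatou's lemma proves (5).

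For Theorem 1, put $P_0=p/(\alpha-1)\ge p$. The upper bound is (4) with $k=p$. For the lower bound, take $\beta=\alpha$ and

$$\nu=P_0\big(1-10\sqrt{(\log p)/p}\big).$$

We may assume $\nu>0$, since the bound is otherwise trivial. The threshold in (5) exceeds $p-3+\nu$ by at least $P_0-\nu-12P_0/p$. This is at least $2\sqrt{3P_0\log p}+2\log p$. By (9), the probability in (5) is then at least $1-1/p$, which proves (6).

Finally, EB satisfies $\widehat\alpha\le\beta$ for every $\beta>1$. Let $\beta\downarrow1$ in (5), and then let $\nu\to\infty$. ∎

### F. Proof of Theorem 2

Write $\ell=\log n$, $m=m_n$ and $\beta=\beta_n$. Assumption 3 gives $\log p=o(m)$ and $\omega_\pm=n^{1+o(1)}$. Also $\Gamma_n\ge1/2$ on $[1,2]$ for large $n$.

*Part 1.* Compare with $K=K_{p,\gamma^2}$. By (17), $\mu^TB\mu\le\theta_0^TK^{-1}\theta_0\le M^2$ on $\Theta_n$. Moreover, $s_i\le\bar s_i:=n^{1+\delta_n-i/m}$ for some $\delta_n\downarrow0$.

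Lemma 1, (10) and the inequality $b^{\alpha-1}\ge b$ give

$$U(\widehat\eta)\le z^TBz+\mathrm{Tr}\,H-\|\xi\|^2+\sum_i\varphi_\beta(\log(1+\bar s_i))+1,$$

where $B$ and $H$ belong to the comparison kernel. The first three terms together have expectation $\mu^TB\mu$.

We have $\log(1+s)\le(\log s)_++\min(s,1/s)$, and $\sum_i\min(\bar s_i,1/\bar s_i)=O(1)$. By monotonicity and concavity, the sum is therefore at most

$$m\int_0^{1+\delta_n}\varphi_\beta(x\ell)\,dx+O(1)\le(1+\delta_n)^2m\Gamma_n(\beta)+O(1).$$

Part 1 now follows from (16).

*Part 2.* Fix $0<\varepsilon<1/4$ and put $\delta=\varepsilon/4$. Fix any finite sequence $\theta^*$ with $|\theta^*_i|<M\gamma^i$ whose last nonzero entry has index $q\ge3$. Define

$$k=\lfloor(1-2\varepsilon)m\rfloor,\qquad h=\lfloor(1-\varepsilon)m\rfloor,\qquad\nu=(1-4\varepsilon)m\Gamma_n(\beta),$$

$$\theta_0=\theta^*+\sqrt\nu\,G^{-1}e_h. \tag{24}$$

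The perturbation is supported on the first $h$ coordinates and has norm at most $n^{-1/2+o(1)}$. Since $\gamma^h\ge n^{-(1-\varepsilon)/2}$, we have $\theta_0\in\Theta_n$ for large $n$. Also $\mu_h=\sqrt\nu$ once $h>q$.

By Markov's inequality, the event

$$\mathcal E_n=\{Z\le\sqrt{m\log p},\ \ |\xi_h|\le m^{1/4},\ \ \|\xi\|\le p\}$$

has probability tending to one. We work on this event and write $\alpha=\widehat\alpha$ and $J=J_\alpha(\widehat\eta)$. The estimates below are uniform over $\mathcal E_n$ and $\alpha\in[1,\beta]$.

*Step 1: the cost of discarding the echo.* Compare with $K_{n^{2q},n^{-2}}$. By (17), its first $q$ values $s_i$ are at most $n^{2q}$, and the rest sum to $o(1)$. By (10) and concavity, its penalty is $O(\Gamma_n(\alpha))$. Taking $\theta=\theta^*$ in (12) gives

$$J-\|\xi\|^2\le\nu+2\sqrt\nu\,\xi_h+O(\Gamma_n(\alpha))\le(1-4\varepsilon+o(1))\,m\Gamma_n(\alpha). \tag{25}$$

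In particular, $J\le n^{o(1)}$. By (11),

$$\|\widehat\theta-\theta^*\|\le n^{-1/2+o(1)}. \tag{26}$$

*Step 2: $d_1$ is large.* The three numbers $w_j^T\theta^*$, for $j=q-2,q-1,q$, cannot all vanish. Indeed, if the last two vanish then $a_1=a_2=0$, and the first equals $\theta^*_q\ne0$. By compactness, the largest of their moduli is bounded away from zero over $(a_1,a_2)\in[-1,1]^2$.

Since $\|\widehat\theta^{\rm ls}-\theta^*\|\to0$ and $\|z\|^2=n^{1+o(1)}$, (20) gives

$$nd_1\ge n^{1/\alpha-o(1)}. \tag{27}$$

*Step 3: $nd_k<n^{-\delta}$ on $\mathcal E_n$ for all large $n$.* Otherwise, choose a subsequence of sample sizes and outcomes with $nd_k\ge n^{-\delta}$ and $\alpha\to\alpha_\infty$. Put $x_i=(k-i)/(k-1)$. Geometric interpolation, (19) and (27) give

$$\log s_i\ge(x_i/\alpha-\delta-o(1))\ell,\qquad i\le k. \tag{28}$$

Apply (14) with its parameter equal to $((\log p)/m)^{1/4}$. Since $R\ge\sum_{i\le k}(1-b_i)^2$, we get

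$$U\ge\sum_{i\le k}(1-b_i)^2-o(m).$$

The quantity $F_\alpha(b)+(1-b)^2$ is nonnegative and at least $f_\alpha(b)-1$. Hence (13) gives

$$J-\|\xi\|^2\ge\sum_{i\le k}(f_\alpha(b_i)-1)_+-o(m). \tag{29}$$

Suppose that $\alpha_\infty>1$. By (28), $b_i\to0$ uniformly over the indices with $x_i\ge3\delta$. The corresponding terms of (29) tend to $1/(\alpha_\infty-1)=\lim\Gamma_n(\alpha)$. The sum is thus at least $(1-3\delta-o(1))k\Gamma_n(\alpha)$.

Suppose instead that $\alpha_\infty=1$. Then $\Gamma_n(\alpha)\to\infty$, and (28) gives $f_\alpha(b_i)\ge\varphi_\alpha((x_i-2\delta)_+\ell)$ for large $n$. By (10), the sum is at least

$$(k-1)\int_0^{1-2\delta}\varphi_\alpha(x\ell)\,dx-k\ge(1-4\delta-o(1))\,k\Gamma_n(\alpha).$$

In both cases $J-\|\xi\|^2\ge(1-3\varepsilon-o(1))m\Gamma_n(\alpha)$, which contradicts (25).

*Step 4: the echo is discarded.* Steps 2 and 3 give, for large $n$,

$$r^m\le r^{k-1}=d_k/d_1\le n^{-1/2}=\gamma^m,$$

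so $r\le\gamma$. By (21), $|w_j^T\widehat\theta|\le n^{-1/2-\delta+o(1)}$ for $k<j\le p-2$. Consider the recursion

$$\widehat\theta_{j+2}=(a_1+a_2)\widehat\theta_{j+1}-a_1a_2\widehat\theta_j+w_j^T\widehat\theta .$$

Its impulse response at lag $l$ is at most $(l+1)\gamma^{l/2}$ in modulus. Its initial values $\widehat\theta_{k+1}$ and $\widehat\theta_{k+2}$ are bounded by (26). For $h\le j\le p$, using $\gamma^{\varepsilon m/2}=n^{-\delta}$, we obtain

$$|\widehat\theta_j|\le\gamma^{(j-k)/2}n^{-1/2+o(1)}+n^{-1/2-\delta+o(1)}\le n^{-1/2-\delta+o(1)}.$$

Hence $(G\widehat\theta)_h=\sum_{j\ge h}G_{hj}\widehat\theta_j=o(1)$, and $L\ge(\sqrt\nu-o(1))^2$ on $\mathcal E_n$. The system (24) therefore satisfies

$$\mathrm{MSE}_{\widehat\alpha}(\theta_0)\ge(1-4\varepsilon-o(1))\,\sigma^2m\Gamma_n(\beta). \tag{30}$$

Letting $\varepsilon\downarrow0$ proves Part 2.

*Part 3.* The upper bound is Part 1 with $\widehat\alpha=\beta=2$.

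For the lower bound, let $\mu$ be supported on the first $h$ coordinates, with $|\mu_i|\le n^{\varepsilon/4}$. For large $n$, every such $G^{-1}\mu$ lies in $\Theta_n$. The minimax risk of a standard Gaussian mean over a cube is the sum of the one-dimensional minimax risks, and each of these tends to 1 as the side length grows [19]. The minimax MSE is thus at least $(1-o(1))\sigma^2h$. Let $\varepsilon\downarrow0$.

Uniformity in $\alpha$ follows because the sequence $\beta_n$ is arbitrary. ∎

### G. Proof of Corollary 1

For fixed $n$, the MSE is continuous in $\theta_0$, because $Y$ is Gaussian and $\|\Phi\widehat\theta\|\le\|Y\|$. For each integer $N\ge1$, the set

$$\mathcal O_N=\bigcup_{n\ge N}\big\{g\in\mathcal G:\mathrm{MSE}_\alpha>(1-1/N)\,\sigma^2m_n\Gamma_n(\alpha)\big\}$$

is therefore open.

The admissible sequences $\theta^*$ in (24) are dense in $\mathcal G$. The systems (24), padded with zeros, converge to $\theta^*$. By (30), they eventually lie in $\mathcal O_N$ if $4\varepsilon<1/N$. Thus $\mathcal O_N$ is dense.

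Since $\mathcal G$ is complete, Baire's theorem shows that $\bigcap_N\mathcal O_N$ is a dense $G_\delta$ set. On this set the limit superior is at least 1, and Part 1 of Theorem 2 shows that it is at most 1. ∎
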